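# Fractional Geographical Load Balancing with Separable Idle Costs: The Optimal Competitive Ratio Is ln S + ln ln S + O(1)

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geographical load balancing moves work among $S$ data centers so that it can follow renewable generation. The guarantees known for horizon-based control require every active server to have a positive running cost, so they lapse when energy is sometimes free. General convex function chasing gives only a competitive ratio of $S+1$. We study fractional provisioning under one structural assumption: the cost of keeping extra servers on is bounded by a convex idle cost at each data center. We give a deterministic algorithm that uses no predictions and is $(\ln S+\ln\ln S+2+o(1))$-competitive. We also show that no algorithm with a finite prediction window beats $\ln S+\ln\ln S+1-o(1)$. The assumption holds for the renewable energy model of Lin, Liu, Wierman and Andrew, and it cannot be dropped. If a fraction $\varphi\in(0,1)$ of server power in that model depends on load, every algorithm has ratio at least $S$ on some system. The logarithmic ratio returns if the algorithm has $1+\varphi$ times the renewable supply of the offline optimum.**

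## I. Introduction

A service with data centers in many regions can send its traffic to wherever wind and solar power are plentiful. Doing so means switching servers on and off, which is costly, and the decisions must be made before the future supply and demand are known.

Lin, Liu, Wierman and Andrew [1] formulated this task, geographical load balancing (GLB), as an online convex problem with switching costs. They showed that Receding Horizon Control (RHC) can fail when data centers differ, and introduced Averaging Fixed Horizon Control (AFHC). AFHC is $(1+\beta/((w+1)e_0))$-competitive, where $w$ is the prediction window, $\beta$ is the cost of waking a server, and $e_0$ is the least cost of running one for a timeslot.

That theorem does not reach the application that motivated it. In the case study of [1], servers powered by local renewables run for free, so $e_0=0$. Moreover, Theorems 2 and 4 of [1] show that neither RHC nor AFHC has a ratio bounded independently of $\beta/e_0$. How well can an online algorithm follow the renewables?

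For one data center, the optimal ratio is 2 [2]–[4]. For $S$ data centers, the best bound we know of that depends only on $S$ comes from convex function chasing [5], [6]. It is $S+1$, and linear growth is unavoidable for general convex costs [7]. For integral provisioning with a single source, Albers and Quedenfeld [8] obtain $2S+1+\epsilon$.

Logarithmic ratios are known in more restricted settings. Regularization handles linear operating costs with covering constraints [9], [10]. For data centers with linear costs, it gives a ratio logarithmic in $S$ and in the range of the load; for convex costs, the bound in [11] depends on $\beta$, $e_0$ and the trajectory. Packing and covering constraints can be chased if the packing constraints may be slightly violated [12]. Closest to our work, Bansal and Coester [13] give an $O(\log S)$ ratio for dividing one fixed unit of a resource among $S$ locations with separable convex costs. In GLB, the demand varies, and routing couples the costs of different data centers.

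We prove three results, all for fractional numbers of servers.

1. When idle costs are separable (Assumption 1), a new algorithm, Reserve Control, has ratio $\ln S+\ln\ln S+2+o(1)$ without predictions. The bound does not depend on the prices, switching costs, loads, network delays, or numbers of sources and servers.
2. This is optimal to within an additive $1+o(1)$, even among randomized algorithms with any finite prediction window.
3. If renewables must also cover a load-dependent share $\varphi\in(0,1)$ of server power, the worst-case ratio jumps to at least $S$. Giving the algorithm $1+\varphi$ times the renewable supply restores the first bound.

Section II presents the model. Section III contains the first two results, and Section IV contains the third.

## II. Model

We use the model of [1]. As in the analysis there, the number of active servers is a real number.

### A. The workload and the system

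In timeslot $t\in\{1,\dots,T\}$, each source generates a load that must be split among the data centers. Data center $s$ has $x_{t,s}\in[0,M_s]$ active servers, each with service rate $\mu_s$, where $M_s<\infty$. It receives a total load $\lambda_{t,s}$ and incurs two nonnegative costs, both jointly convex in the provisioning and the routing.

*Delay cost:* This may depend on which sources are served. It is infinite if $\lambda_{t,s}>\mu_sx_{t,s}$. For a fixed routing, it is non-increasing in $x_{t,s}$.

*Energy cost:* This is a function $\mathcal E_{t,s}(x_{t,s},\lambda_{t,s})$. The case study of [1] uses

$$\mathcal E_{t,s}(x,\lambda)=p_s(x-r_{t,s})^+, \tag{1}$$

where $p_s$ is the grid price and $r_{t,s}$ is the renewable supply.

### B. Cost optimization problem

Let $X=\prod_s[0,M_s]$, and let $h_t(x)$ be the total delay and energy cost of provisioning $x$ under the best routing. With $x_0=0$ and $\beta_s>0$, the goal is to minimize

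$$cost(x)=\sum_{t=1}^T\big(h_t(x_t)+d(x_{t-1},x_t)\big),\qquad d(x,x')=\sum_s\beta_s(x'_s-x_s)^+.$$

We assume that $h_t:X\to[0,\infty]$ is convex, lower semicontinuous, and finite somewhere.

### C. Generalizations

Our algorithm needs only one further property of $h_t$. Write $x\vee x'$ for the coordinatewise maximum.

**Assumption 1** (Separable idle costs)**.** *Together with $h_t$, the algorithm is given $f_t(x)=\sum_sf_{t,s}(x_s)$. Each $f_{t,s}:[0,M_s]\to[0,\infty]$ is convex, non-decreasing and lower semicontinuous, with $f_{t,s}(0)=0$. For all $x,x'\in X$,*

$$f_t(x)\le h_t(x)\qquad\text{and}\qquad h_t(x\vee x')\le h_t(x)+f_t(x'). \tag{2}$$

In GLB, this holds whenever

$$\mathcal E_{t,s}(x,\lambda)=f_{t,s}(x)+g_{t,s}(x,\lambda) \tag{3}$$

with $g_{t,s}$ nonnegative and non-increasing in $x$. To see this, keep the routing that is optimal for $x$ and use $f_t(x\vee x')\le f_t(x)+f_t(x')$.

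More generally, (2) holds if $h_t$ is $f_t$ plus *any* nonnegative, coordinatewise non-increasing function. This includes covering constraints with arbitrary coefficients. Since $f_t$ may be infinite, it also includes hard capacity limits that change over time.

### D. Performance metric

An algorithm with window $w$ chooses $x_t$ knowing the input up to time $t+w$. It is $R$-competitive if its cost is at most $R\cdot cost(OPT)$ on every input, where $OPT$ is the offline optimum.

Our lower bounds hold even if an additive constant depending on the system is allowed. They also hold for randomized algorithms against an oblivious adversary. Asymptotic notation refers to $S\to\infty$.

## III. Algorithms and results

We first describe the algorithm and then show that it is nearly optimal. Proofs are in the Appendix.

### A. Reserve Control (RC)

Rescale the coordinates so that every $\beta_s=1$; this preserves Assumption 1. Write $f_{t,s}(x)=\int_0^xe_{t,s}(u)\,du$, where $e_{t,s}(u)\in[0,\infty]$ is non-decreasing in $u$. This is the idle cost of the $u$-th server.

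RC has parameters $\epsilon\in(0,1)$ and $\kappa>0$. Define

$$\eta=\frac\epsilon S,\qquad L=\ln\Big(1+\frac1\eta\Big),\qquad A=1+\frac1\kappa,\qquad q(\theta)=(1+\eta)e^{-\theta}-\eta .$$

The function $q$ is convex and decreases from $q(0)=1$ to $q(L)=0$.

Each data center stores a non-decreasing *profile* $\theta_s:[0,M_s]\to[0,L]$. The number $q(\theta_s(u))$ is the extent to which the $u$-th server is held ready. The *reserve* is

$$\rho_s=\int_0^{M_s}q(\theta_s(u))\,du .$$

Idle costs raise the profile, and demand lowers it. To lower it by a *step* $\ell\in[0,1]$ with *budget* $\Gamma\ge0$, we work upward from the first server until the budget is spent. Formally, let $\bar u_s$ be the largest $u\le M_s$ with $\int_0^u\min(\theta_s,\ell)\le\Gamma$, and set

$$a_s^{\ell,\Gamma}=\min(\theta_s,\ell)\,\mathbf 1_{[0,\bar u_s]},\qquad Y_s(\ell,\Gamma)=\int_0^{M_s}q\big(\theta_s-a_s^{\ell,\Gamma}\big).$$

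The lowered profile is still non-decreasing, and $Y_s(\ell,\Gamma)$ is its reserve. In place of the true switching cost, RC plans with the average switching cost from these reserves:

$$\Psi_\Gamma(x)=\sum_s\int_0^1\big(x_s-Y_s(v,\Gamma)\big)^+dv .$$

**Algorithm 1** (Reserve Control: RC)**.** *Start with $\theta_s\equiv L$, so that $\rho_0=0$. In timeslot $t$:*

1. *Plan. Find $\Gamma_t\ge0$ and a minimizer $\hat x_t$ of $h_t+A\Psi_{\Gamma_t}$ over $X$ such that*
$$A\Gamma_t=h_t(\hat x_t)+A\,d(\rho_{t-1},\hat x_t). \tag{4}$$
*Choose $\ell\in\partial\Psi_{\Gamma_t}(\hat x_t)$ such that*
$$h_t(z)\ge h_t(\hat x_t)+A\,\ell\cdot(\hat x_t-z)\quad\text{for all }z\in X. \tag{5}$$
2. *Replenish. Set $\theta_s^+=\theta_s-a_s^{\ell_s,\Gamma_t}$.*
3. *Decay. Set $\theta_s=\min(L,\ \theta_s^++\kappa e_{t,s})$, and let $\rho_t$ be the resulting reserve.*
4. *Provision $x_t=\hat x_t\vee\rho_t$.*

Lemma 2 shows that Step 1 is always possible. It is a search over one scalar, and each trial solves a one-slot convex problem with a separable penalty.

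**Theorem 1.** *Under Assumption 1, for every schedule $z$,*

$$(1-\epsilon)\,cost(RC)\le\sum_t\Big(h_t(z_t)+(1+\kappa)f_t(z_t)+AL\,d(z_{t-1},z_t)\Big). \tag{6}$$

*With $\kappa=L-1+1/L$, RC is therefore $\frac{L+1+1/L}{1-\epsilon}$-competitive. For $\epsilon=1/(2+\ln S)$, this ratio is*

$$\ln S+\ln\ln S+2+o(1).$$

Several ingredients have precedents. Shifted exponential weights come from the regularization method [9]. Keeping a weight for each possible number of servers appears in [3] and [14]. Provisioning at least a planned amount, and releasing the surplus as idle cost accrues, is used in [8].

The difficulty is the one that Bansal and Coester [13] call scale-freeness. The relevant uncertainty may concern ten servers or ten thousand, and it may sit on top of any base load. Giving every server its own shift leads to a bound that depends on the number of servers.

The budget removes this dependence. The shift $\eta$ wastes at most $\eta\Gamma_t$ per data center, however many servers are affected. If the offline schedule uses a server beyond the point where the budget ran out, then that data center alone pays for the whole timeslot, by (4). Coefficient-dependent shifts play a related role for linear constraints in [12], [15].

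### B. The limits of prediction

RC ignores forecasts. In the worst case, it loses almost nothing by doing so.

**Theorem 2.** *Let $S\ge3$ and $R<1+\ln\ln((S-1)!)$. There is a system with $S$ data centers, one source and energy costs (1), on which no algorithm with a finite prediction window is $R$-competitive.*

Since $\ln\ln((S-1)!)=\ln S+\ln\ln S-o(1)$, the two theorems combine as follows.

**Corollary 1.** *For every finite $w$, the optimal competitive ratio over systems with $S$ data centers that satisfy Assumption 1 lies between*

$$\ln S+\ln\ln S+1-o(1)\qquad\text{and}\qquad\ln S+\ln\ln S+2+o(1).$$

This does not conflict with the guarantee for AFHC. When $e_0>0$, the offline optimum pays for the time that passes during a window. When energy can be free, it need not.

The lower bound adds data centers one at a time, each with a much larger switching cost than the previous ones. Each new data center poses a rent-or-buy problem in which renting means solving the entire previous instance.

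## IV. Case studies

We now examine three concrete cost models. The studies are analytical.

### A. On-site renewables and linear tariffs

The energy cost (1) has the form (3) with $g_{t,s}=0$. Thus Theorem 1 applies to the experimental model of [1], including its network and processor-sharing delays. For its ten data centers, $\epsilon=0.15$ gives a ratio below 6.5 on every feasible input.

The form (3) also covers any convex, increasing tariff on the number of active servers. It covers linear tariffs with speed scaling as well. There the cost is $xP_{t,s}(\lambda/x)$ for a nonnegative, convex, non-decreasing $P_{t,s}$, and we take $f_{t,s}(x)=xP_{t,s}(0)$.

### B. Renewables with load-dependent power

Suppose that a fraction $\varphi$ of a server's peak power is proportional to its utilization. Then (1) becomes

$$\mathcal E_{t,s}(x,\lambda)=p_s\big((1-\varphi)x+\varphi\lambda/\mu_s-r_{t,s}\big)^+. \tag{7}$$

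An idle server now consumes free energy that could have processed requests, so its cost depends on the routing. This makes the problem exponentially harder.

**Theorem 3.** *Let $\varphi\in(0,1)$, $S\ge2$ and $R<S$. There is a system with $S$ data centers, $S$ sources and energy costs (7), on which no algorithm with a finite prediction window is $R$-competitive.*

This is tight to within one, if additive constants are allowed. Sellke's algorithm [5] is $(S+1)$-competitive for chasing convex functions in any $S$-dimensional normed space. Our total switching cost differs from movement in the norm $\frac12\sum_s\beta_s|x_s|$ by at most $\frac12\sum_s\beta_sM_s$.

As in [12], resource augmentation removes the obstruction. Here the resource is renewable generation.

**Theorem 4.** *Let the energy costs be (7), with $\varphi\in[0,1]$. Run RC with the functions $h_t$ for supply $r_{t,s}$ and with $f_{t,s}(x)=p_s((1-\varphi)x-r_{t,s})^+$. If RC's actual supply is $(1+\varphi)r_{t,s}$, then its cost satisfies the bounds of Theorem 1 against schedules that have supply $r_{t,s}$.*

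### C. Metric allocation

In the problem of [13], one unit of a resource is divided among the $S$ leaves of a weighted star. Each leaf has a convex, non-increasing cost in every step, and moving the resource costs the distance traveled. Theorem 1 sharpens the $O(\log S)$ ratio proved there.

**Corollary 2.** *Metric allocation on a weighted star, with lower semicontinuous convex costs, has a $(\ln S+\ln\ln S+2+o(1))$-competitive algorithm, up to an additive constant.*

## V. Concluding Remarks

For fractional provisioning with separable idle costs, the worst-case price of following the renewables online is $\ln S+\ln\ln S+O(1)$, and no forecast is needed to achieve it. If idle servers and useful work draw on the same limited free supply, the worst-case price is linear in $S$, although extra generation makes it logarithmic again.

We have not closed the additive gap of one in Corollary 1, and we do not treat integral provisioning. Our lower bounds use widely separated switching costs, so better ratios may be possible when these costs are comparable.

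## Appendix

### A. Notation

In Appendices B and C, all $\beta_s=1$. Integrals without limits are over $[0,M_s]$, and $0\cdot\infty=0$. We drop the index $s$ when discussing one data center.

Let $\rho_t^+$ be the reserve after Step 2, and let $a_{t,s}$ be the function subtracted in that step. We use two identities that follow from the definitions:

$$-q'(\theta)=q(\theta)+\eta,\qquad\int_0^za^{\ell,\Gamma}=\min\Big(\Gamma,\int_0^z\min(\theta,\ell)\Big). \tag{8}$$

Steps 2 and 3 both keep the profile non-decreasing and within $[0,L]$.

### B. Proof of Theorem 1

The first two lemmas show that RC is well defined.

**Lemma 1.** *$Y(\ell,\Gamma)$ is Lipschitz continuous and non-decreasing in $\ell$. Also, $Y(0,\Gamma)$ is the current reserve.*

*Proof:* The last claim holds because $a^{0,\Gamma}=0$.

For fixed $\ell$, the function $a^{\ell,\Gamma}$ increases pointwise with $\Gamma$. By (8), $\|a^{\ell,\Gamma}-a^{\ell,\Gamma'}\|_1\le|\Gamma-\Gamma'|$.

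Now fix $\Gamma$, let $\ell<\tilde\ell$, and write $a,\tilde a$ for the corresponding functions. The cutoff $\bar u$ for $\tilde\ell$ is no larger than the cutoff for $\ell$, so $\tilde a-a\le\tilde\ell-\ell$ pointwise. By (8),

$$\int_0^z(\tilde a-a)\ge0\quad\text{for all }z. \tag{9}$$

Hence $\|\tilde a-a\|_1\le2\int(\tilde a-a)^+\le2M(\tilde\ell-\ell)$. Since $q$ is Lipschitz on $[0,L]$, so is $Y$.

By convexity of $q$,

$$Y(\tilde\ell,\Gamma)-Y(\ell,\Gamma)\ge\int\big(q(\theta-a)+\eta\big)(\tilde a-a).$$

The first factor is positive and non-increasing in $u$, so it is a nonnegative mixture of indicators of initial intervals. By (9), the integral is nonnegative. ∎

**Lemma 2.** *Step 1 has a solution. Every solution has $\ell\in[0,1]^S$ and satisfies $\rho_{t-1}\le\rho_t^+\le\rho_{t-1}\vee\hat x_t$ and*

$$\ell_s(\hat x_{t,s}-\rho^+_{t,s})+\rho^+_{t,s}-\rho_{t-1,s}=(\hat x_{t,s}-\rho_{t-1,s})^+. \tag{10}$$

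*Proof:* For each $\Gamma$, the minimizers of $h_t+A\Psi_\Gamma$ form a nonempty, compact, convex set $P(\Gamma)$. By Lemma 1, the minimum value is continuous in $\Gamma$. Lower semicontinuity then shows that the graph $\{(\Gamma,x):x\in P(\Gamma)\}$ is closed.

On this graph, $h_t(x)$ equals the minimum value minus $A\Psi_\Gamma(x)$, so it is continuous. It is also bounded there, because $0\le\Psi_\Gamma\le\sum_sM_s$ on $X$. Therefore

$$F(\Gamma,x)=h_t(x)+A\,d(\rho_{t-1},x)-A\Gamma$$

is continuous on the graph, nonnegative at $\Gamma=0$, and negative for large $\Gamma$.

Consider the set of $\Gamma$ for which $F\ge0$ somewhere on $P(\Gamma)$, and the set for which $F\le0$ somewhere on $P(\Gamma)$. Both are nonempty, and both are closed since $X$ is compact. They cover $[0,\infty)$, so they share a point $\Gamma_t$. The intermediate value theorem on the convex set $P(\Gamma_t)$ gives (4).

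Since $\Psi_{\Gamma_t}$ is finite and convex on $\mathbb R^S$, the subdifferential sum rule gives an $\ell$ satisfying (5).

Fix $s$. The subgradient $\ell_s$ lies between the lengths of $\{v:Y_s(v,\Gamma_t)<\hat x_{t,s}\}$ and $\{v:Y_s(v,\Gamma_t)\le\hat x_{t,s}\}$. Since $\rho^+_{t,s}=Y_s(\ell_s,\Gamma_t)$, Lemma 1 leaves three cases:

- If $\ell_s=0$, then $\hat x_{t,s}\le\rho^+_{t,s}=\rho_{t-1,s}$.
- If $0<\ell_s<1$, then $\hat x_{t,s}=\rho^+_{t,s}\ge\rho_{t-1,s}$.
- If $\ell_s=1$, then $\hat x_{t,s}\ge\rho^+_{t,s}\ge\rho_{t-1,s}$.

The remaining claims hold in each case. ∎

Next, we show that the budgets pay for the algorithm.

**Lemma 3.** $cost(RC)\le A\sum_t\Gamma_t$.

*Proof:* Fix a data center, and let $\theta$ be its profile after Step 3 of timeslot $t$. We claim that, pointwise,

$$\kappa\,e_{t,s}\,q(\theta)\le q(\theta^+)-q(\theta).$$

Where $\theta=L$, the left side is zero. Elsewhere $\theta-\theta^+=\kappa e_{t,s}$, and the claim follows from convexity and (8).

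The function $q(\theta(u))$ is non-increasing with values in $[0,1]$. So it agrees almost everywhere with $\Pr(U>u)$ for a random variable $U\in[0,M_s]$ with mean $\rho_{t,s}$. By Jensen's inequality,

$$f_{t,s}(\rho_{t,s})\le\mathbb E f_{t,s}(U)=\int e_{t,s}\,q(\theta)\le\frac{\rho^+_{t,s}-\rho_{t,s}}\kappa .$$

Summing, and using $\rho_0=0\le\rho_T$ and Lemma 2, we get

$$\sum_tf_t(\rho_t)\le\frac1\kappa\sum_{t,s}(\rho^+_{t,s}-\rho_{t-1,s})\le\frac1\kappa\sum_td(\rho_{t-1},\hat x_t).$$

By (2), $h_t(x_t)\le h_t(\hat x_t)+f_t(\rho_t)$. Also, $x_{t-1}\ge\rho_{t-1}$ and $x_t\le\rho_{t-1}\vee\hat x_t$, so $d(x_{t-1},x_t)\le d(\rho_{t-1},\hat x_t)$. Thus

$$cost(RC)\le\sum_t\big(h_t(\hat x_t)+A\,d(\rho_{t-1},\hat x_t)\big),$$

and (4) completes the proof. ∎

The main lemma compares the budget with the cost of an arbitrary provisioning. Let $D_t(z)=\sum_s\int_0^{z_s}a_{t,s}$.

**Lemma 4.** *For every $z\in X$, $\ (1-\epsilon)A\Gamma_t\le h_t(z)+A\,D_t(z)$.*

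*Proof:* If $z_s>\bar u_s$ for some $s$, then $\int_0^{z_s}a_{t,s}=\Gamma_t$, and the claim follows. So assume that $z_s\le\bar u_s$ for every $s$.

Fix $s$ and drop the indices. Let $\theta$ and $\rho$ be the profile and reserve before Step 2, and let $q^+=q(\theta^+)$. On $[0,\bar u]$, either $a=\ell$, or $\theta^+=0$ and hence $q^+=1$. Since $a\le\ell$ everywhere,

$$\ell z-\int_0^za=\int_0^z(\ell-a)q^+\le\int(\ell-a)q^+=\ell\rho^+-\int aq^+ .$$

By convexity and (8), $q^+-q(\theta)\le a(q^++\eta)$. Integrating and using $\int a\le\Gamma_t$ gives

$$\int aq^+\ge\rho^+-\rho-\eta\Gamma_t .$$

Combining these two inequalities with (10),

$$\ell(\hat x-z)+\int_0^za\ \ge\ \ell(\hat x-\rho^+)+\rho^+-\rho-\eta\Gamma_t\ =\ (\hat x-\rho)^+-\eta\Gamma_t .$$

Sum over $s$, multiply by $A$, and apply (5) and then (4):

$$h_t(z)+A\,D_t(z)\ge h_t(\hat x_t)+A\,d(\rho_{t-1},\hat x_t)-AS\eta\Gamma_t=(1-\epsilon)A\Gamma_t .$$

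∎

*Proof of Theorem 1:* Let $V_t(z)=\sum_s\int_0^{z_s}\theta_s$, using the profiles at the end of timeslot $t$. Steps 2 and 3 give

$$V_t(z_t)\le V_{t-1}(z_t)-D_t(z_t)+\kappa f_t(z_t).$$

Since profiles take values in $[0,L]$,

$$V_{t-1}(z_t)\le V_{t-1}(z_{t-1})+L\,d(z_{t-1},z_t).$$

We have $V_0(z_0)=0$ and $V_T\ge0$, so

$$\sum_tD_t(z_t)\le\sum_t\big(\kappa f_t(z_t)+L\,d(z_{t-1},z_t)\big).$$

Together with Lemmas 3 and 4 and $A\kappa=1+\kappa$, this proves (6).

Because $f_t\le h_t$, the ratio is at most $\max(2+\kappa,\ L+L/\kappa)/(1-\epsilon)$. For $\kappa=L-1+1/L$, we have $(1+1/L)\kappa=L+1/L^2\ge L$. Both terms of the maximum are then at most $L+1+1/L$.

Finally, $\epsilon=1/(2+\ln S)$ gives $L=\ln S+\ln\ln S+o(1)$ and $1/(1-\epsilon)=1+1/(1+\ln S)$. ∎

### C. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4:* Let $\tilde h_t$ be the operating cost with the larger supply. Clearly $f_t\le h_t$. The second inequality of (2) was used only once, in Lemma 3, to bound the operating cost of $x_t$. It therefore suffices to show that $\tilde h_t(x\vee x')\le h_t(x)+f_t(x')$.

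Assume that $h_t(x)<\infty$, and keep the routing that attains it. Delay costs do not increase. Neither does the energy cost at a data center with $x'_s\le x_s$.

Suppose that $x'_s>x_s$, and let $P=(1-\varphi)x_s+\varphi\lambda_s/\mu_s$ be the power used under $x$. Since $\lambda_s/\mu_s\le x_s$, we have $\lambda_s/\mu_s\le P$. Hence

$$\big((1-\varphi)x'_s+\varphi\lambda_s/\mu_s-(1+\varphi)r_{t,s}\big)^+\le\big((1-\varphi)x'_s-r_{t,s}\big)^++\varphi(P-r_{t,s})^+ .$$

Multiply by $p_s$ and sum over $s$. ∎

*Proof of Corollary 2:* Let $c_{t,s}$ be the cost at leaf $s$. Set $M_s=1$, and let $\beta_s$ be twice the length of the edge to leaf $s$. Define $h_t(x)=\sum_sc_{t,s}(1-x_s)$ if $\sum_sx_s\ge S-1$, and $h_t(x)=\infty$ otherwise. Assumption 1 holds with $f_{t,s}(x)=c_{t,s}(1-x)-c_{t,s}(1)$. An offline allocation $\pi_t$ gives the schedule $\mathbf 1-\pi_t$, with the same cost up to a constant.

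Run RC, and maintain an allocation $\pi_t\ge\mathbf 1-x_t$ of total mass one. Raise a coordinate only when this inequality forces it, taking the mass from coordinates with slack. The service cost is at most $h_t(x_t)$. After the first step, each increase of $\pi_s$ is at most the simultaneous decrease of $x_s$. So the movement cost is at most the switching cost of RC plus a constant. ∎

### D. "Bad" instances for all online algorithms

Both lower bounds follow from one gluing lemma. Its formula is the competitive ratio of the two-point unfair task system [16]–[18]. Comparing the algorithm with a reference trajectory follows the one-dimensional lower bound of [4]. Giving each level of a recursion its own coordinates is also the approach of Christianson [7], who builds on [19]. We give a full proof, since we need cost functions that arise in GLB.

A *game* $G$ on $n$ coordinates consists of positive weights $\beta_1,\dots,\beta_n$, a bound $Z>0$, and a finite set of functions

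$$g(x)=p\,(c-a\cdot x)^+,\qquad p>0,\quad c\ge0,\quad a\in\mathbb R^n .$$

The adversary presents a sequence of these functions.

- The online player is deterministic and has no predictions. It starts at any point of $\mathbb R^n$, and in step $t$ it pays $g_t(x_t)+\frac12\sum_s\beta_s|x_{t,s}-x_{t-1,s}|$.
- The offline player starts at $0$, stays in $[0,Z]^n$, and pays $g_t(z_t)+d(z_{t-1},z_t)$.

We say that $G$ *forces* $R$ if, for every $K$, there is a $T$ such that every online player pays at least $R\cdot cost(OPT)+K$ on some sequence of length at most $T$. The *trivial game*, whose only function is the constant 1, forces every $R<1$.

For a real number $D$, write $g^D(x)=p(cD-a\cdot x)^+$. For $k>0$, let $kG$ be the game with functions $g^k$ and bound $kZ$. Scaling all positions by $k$ shows that $kG$ forces whatever $G$ forces.

Let $\psi(b)=b/(1-e^{-b})$, with $\psi(0)=1$.

**Lemma 5.** *Let $G_0$ and $G_1$ have the same coordinates and weights $\beta$, and suppose that they force $R_0>0$ and $R_1>0$. Let $0<R<R_1+\psi(R_0-R_1)$. For all sufficiently small $\sigma>0$, the following game forces $R$. It has one new coordinate $y$, weights $(\sigma\beta,1)$, bound $\max(Z_0,Z_1,1)$, and functions*

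$$\sigma g^{1-y}(x)\quad(g\in G_0),\qquad\sigma g^{y}(x)\quad(g\in G_1).$$

*Proof:* **Parameters.** Put $b=R_0-R_1$ and $\gamma_0(v)=(e^{bv}-1)/(e^b-1)$, with $\gamma_0(v)=v$ if $b=0$. This function increases from 0 to 1 on $[0,1]$, and

$$R_0(1-\gamma_0)+R_1\gamma_0+\gamma_0'=R_1+\psi(b).$$

Choose $\nu>0$ so small that $\gamma=\nu+(1-2\nu)\gamma_0$ is increasing and, for some $R'>R$,

$$R_0(1-\gamma)+R_1\gamma+\gamma'\ge R'\quad\text{on }[0,1]. \tag{11}$$

Let $T$ be a horizon that works for both games with $K=1$. Put $\zeta=\sigma T\max_gg(0)$, with the maximum taken over both games. Take $\sigma$ small enough that $(1+2\zeta)R\le R'$.

**Rounds.** The adversary plays $N$ rounds and maintains a number $v\in[0,1]$, initially 0. At the start of a round, it inspects the player's coordinate $y$.

- If $y<\gamma(v)$, the round has type $i=0$, and we set $D=1-y$.
- Otherwise the round has type $i=1$, and we set $D=y$.

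In both cases $D\ge\nu$. The round uses only functions derived from $G_i$. Given the history, the positions $x_t/D$ define an online player for $G_i$. The adversary presents a sequence of length at most $T$ on which that player pays at least $R_i\xi/\sigma+1$, where $\xi/\sigma$ is the offline optimum of the sequence in $G_i$.

The adversary then replaces $v$ by $\tilde v=\min(v+\xi,1)$ after type 0, and by $\tilde v=\max(v-\xi,0)$ after type 1.

**Offline cost.** Consider schedules that hold $y\in\{0,1\}$ fixed during each round. In a round of type $i$, the choice $y=i$ costs at most $\xi$, and the other choice costs nothing if $x=0$. Resetting $x$ to 0 between rounds is free. Raising $y$ costs 1, and lowering it is free.

Under these charges, let $W_j$ be the least cost of completing the rounds so far and then being in state $y=j$. Initially $(W_0,W_1)=(0,1)$. A round of type 0 changes only $W_0$, to $\min(W_0+\xi,W_1)$. A round of type 1 changes only $W_1$, to $\min(W_1+\xi,W_0+1)$.

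By induction, $v=W_0+1-W_1$, and $W_0$ equals the total upward movement $U$ of $v$. Hence $cost(OPT)\le U$.

**Online cost.** In a given round, let $m$ be the total variation of $y$, and let $C$ be the player's cost excluding the movement of $y$. The round costs $C+m/2$.

We have $g^D(x)=D\,g(x/D)$ and $|g^{D'}-g^D|\le g(0)|D'-D|$. Replacing $y$ by its value at the start of the round thus changes $C$ by at most $\zeta m$. Therefore

$$C+\zeta m\ge D(R_i\xi+\sigma).$$

Let $I$ be the interval between $v$ and $\tilde v$, whose length is at most $\xi$. Since $\gamma$ is increasing, $D\xi\ge\int_I(1-\gamma)$ for type 0, and $D\xi\ge\int_I\gamma$ for type 1.

Let $\bar y$ be $y$ clipped to $[0,1]$. Let $\Delta$ and $\tilde\Delta$ be the values of $|\bar y-\gamma(v)|\le1$ before and after the round. The point $\gamma(v)$ moves away from the initial value of $\bar y$, so the triangle inequality gives

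$$m\ge\int_I\gamma'+\Delta-\tilde\Delta .$$

Define $F_0=R_0(1-\gamma)+\gamma'/2$ and $F_1=R_1\gamma+\gamma'/2$. For a round of type $i$, these estimates yield

$$(1+2\zeta)(C+m/2)\ge\int_IF_i+\frac{\Delta-\tilde\Delta}2+\nu\sigma .$$

Now sum over the rounds. The terms $\Delta-\tilde\Delta$ telescope. Almost every level in $[0,1]$ is crossed upward by $v$ at most once more than it is crossed downward. Also, $\int_0^1F_1\le R_1+1/2$, and $F_0+F_1\ge R'$ by (11). Thus the total online cost is at least

$$\frac{R'U-R_1-1+N\nu\sigma}{1+2\zeta}.$$

For large $N$, chosen independently of the player, this is at least $R\cdot cost(OPT)+K$. The sequence has length at most $NT$. ∎

**From games to systems.** Let $n=S-1$. Our systems have data centers $1,\dots,n$, whose switching costs are the weights of a game, and a remote data center 0. The remote data center has $M_0=\beta_0=1$ and always has enough renewable supply. All service rates are 1. As in the lower bounds of [1], there is no queueing cost as long as the load does not exceed the number of active servers.

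A game position $x$ corresponds to $B+x_s$ active servers at each data center $s\ge1$, for a fixed $B\ge0$. A timeslot *realizes* $g$ if its operating cost is always at least $g(x)$, with equality when $x\in[0,Z]^n$ and the remote data center is fully on.

**Lemma 6.** *Suppose that $M_s=B+Z$ for $s\ge1$, and that the system realizes every function of a game that forces $R$. Then no algorithm with a finite window is $R$-competitive on it, even with randomization and an additive constant.*

*Proof:* By convexity, replacing a randomized algorithm by its expected provisioning does not increase its cost. So assume that the algorithm is deterministic, with window $w$.

After each timeslot that realizes a game function, insert $w$ timeslots with no load and ample renewable supply. These have zero operating cost. At each game timeslot, the algorithm then sees no later game function, so it defines an online player.

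The provisioning starts at 0 and stays nonnegative, so its total upward movement is at least half its total variation. Hence the algorithm pays at least as much as the player. The offline schedule can follow the game's optimum, staying still during inserted timeslots, and pay 1 to turn on the remote data center. Since $K$ is arbitrary, the claim follows. ∎

*Proof of Theorem 2:* Let $b_0=0$ and $b_{j+1}=\psi(b_j)$. Start with the trivial game on no coordinates, with $Z=1$. Apply Lemma 5 $n$ times, taking $G_0$ to be the current game and $G_1$ to be the trivial game. Since $\psi$ is continuous, for every $R<1+b_n$ we obtain a game that forces $R$. Its functions are

$$p_0\Big(1-\sum_{s=1}^nx_s\Big)^+\qquad\text{and}\qquad p_s\,x_s^+\quad(1\le s\le n).$$

Take $B=0$ and energy costs (1) with prices $p_s$. The single source has delay cost $p_0$ per unit of load at the remote data center, and none elsewhere. The first function is realized by load 1 and supply 1 everywhere. The function $p_sx_s^+$ is realized by load 0, supply 0 at data center $s$, and supply 1 elsewhere. So Lemma 6 applies.

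It remains to estimate $b_n$. Since $\psi(b)\ge b+be^{-b}$ for $b\ge0$,

$$e^{b_{j+1}}\ge e^{b_j}+b_j .$$

We have $b_j\ge b_1=1$ for $j\ge1$, so induction gives $e^{b_j}\ge j+1$ for all $j\ge0$. Summing the displayed inequality then gives $e^{b_n}\ge\sum_{j<n}\ln(j+1)=\ln(n!)$. ∎

*Proof of Theorem 3:* Let $k=(1-\varphi)/\varphi$. Start again with the trivial game, and apply Lemma 5 $n$ times. Now take $G_0=G$ and $G_1=kG$, where $G$ is the current game. Since $\psi(0)=1$, for every $R<n+1=S$ we obtain a game that forces $R$. For a common $p>0$, its functions are

$$g_0(x)=p\Big(1-\sum_{s=1}^nx_s\Big)^+,\qquad g_j(x)=p\Big(kx_j-\sum_{s=1}^{j-1}x_s\Big)^+\quad(1\le j\le n).$$

Take $B=nZ$ and energy costs (7), with every price equal to $p/\varphi$. Source $j\ge1$ can use only data centers $1,\dots,j$, at no delay cost. Source 0 can use all data centers, and has delay cost $p$ per unit at the remote one only. Unless stated otherwise, the supply at data center $s$ is $M_s$, which makes its energy free.

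To realize $g_0$, let source 0 alone send load $nB+1$. At least $(1-\sum_sx_s)^+$ of it must go to the remote data center. This amount is attainable when $x\ge0$ and that data center is on.

To realize $g_j$, let source $j$ alone send load $jB$, and set the supply at data center $j$ to $B$. If that data center receives load $\lambda_j$, the operating cost is

$$\frac p\varphi\big((1-\varphi)(B+x_j)+\varphi\lambda_j-B\big)^+=p\,(kx_j+\lambda_j-B)^+ .$$

The capacities of data centers $1,\dots,j-1$ force $\lambda_j\ge B-\sum_{s=1}^{j-1}x_s$, so the cost is at least $g_j(x)$. For $x\in[0,Z]^n$, this lower bound on $\lambda_j$ lies in $[0,B+x_j]$ and is therefore attainable. Lemma 6 completes the proof. ∎
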